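\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\iu}{\mathbf{i}}
\newcommand{\HIGH}{\mathrm{HIGH}}
\newcommand{\dtopt}{\Delta\tau_{\mathrm{OPT}}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A short proof of the optimal ghost-point relaxation formula\\ for geometric multigrid on flat boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Coco, Mazza and Semplice for the relaxation parameter that best damps high tangential frequencies at ghost points.
The setting is their Boundary Local Fourier Analysis (BLFA): the standard discrete Laplacian in a grid-aligned half-space, an exact solution of the internal equations, and a three-point stencil for Dirichlet or Neumann conditions.
The boundary stencil multiplies each mode by a quadratic polynomial in its decay factor, and we write this polynomial as a sum of nonnegative terms that all move in the same direction.
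Only the most slowly and the most rapidly decaying high-frequency modes then matter.
The argument uses no derivatives and covers both boundary conditions in every dimension $d\ge2$.
\end{abstract}

\section{Introduction}

Multigrid (MG) solvers for elliptic equations rely on a relaxation scheme that damps the oscillatory part of the error~\cite{TOS01}. When the domain is embedded in a Cartesian grid, the boundary conditions can be imposed through extra unknowns at ghost points. These have to be relaxed too, and a poor boundary relaxation can slow down the whole cycle. A classical remedy is to spend additional sweeps near the boundary~\cite{BL11}. Coco and Russo~\cite{CR13} combine such sweeps with a ghost-point update governed by a constant fictitious time step $\Delta\tau$.

Coco, Mazza and Semplice~\cite{CMS23} let $\Delta\tau$ depend on the distance $\vartheta h$ from the ghost point to the boundary, where $h$ is the spatial step. Their Boundary Local Fourier Analysis (BLFA) considers the standard discrete Laplacian in a grid-aligned half-space, with the internal equations solved exactly and a three-point Dirichlet or Neumann stencil. Their main theoretical result is a closed formula for the $\Delta\tau$ that minimizes the largest amplification of high tangential frequencies in this model \cite[Propositions~1--4 and Remark~6]{CMS23}.\footnote{Statement numbers refer to the arXiv version of July 2022.}

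The proof in~\cite{CMS23} goes through seven lemmas. Each of three cases (2D Dirichlet, 2D Neumann, 3D Dirichlet) takes one lemma that excludes stationary points in the frequency, and another that obtains positivity by differentiating in $\vartheta$. A further lemma solves a minimax problem for a family of lines. In 3D the vertices of the high-frequency region are then compared. The 3D Neumann case is left to analogy, and the formula for $d>3$ is stated without proof. Later papers such as~\cite{CR24,DC25} refer to this optimization, but we know of no other proof.

In this paper we prove all these statements together. We treat the decay factor $z\in(0,1)$ of a mode as the only variable, so that the boundary stencil becomes a quadratic polynomial $S(z)$, the same in every dimension. Two algebraic identities, \eqref{eq:idD} and \eqref{eq:idN}, display both the sign and the monotonicity of $S$. They replace the six lemmas on stationary points and positivity, and they make the comparison of vertices unnecessary.

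The model and the formula are due to~\cite{CMS23}. The monotonicity of $S$ is also implicit there, since its derivative appears as a nonvanishing factor in the proofs of Lemmas~1, 4 and~6. Our last step is the classical choice of parameter for Richardson's iteration (see e.g.\ \cite[Example~4.1]{Saa03}), whose short proof we include. What we add is the pair of identities and the reduction of all cases to them. No external result is used in the proof.

The outline is the following. In \S\ref{sec:1D} we study the boundary stencil along a single grid line. In \S\ref{sec:dD} we set up the BLFA, prove the formula and recover the statements of~\cite{CMS23}. Conclusions are in \S\ref{sec:concl}.

\section{One-dimensional case}\label{sec:1D}

Take nodes $x_i$, $i\le N$, with spacing $h$. The node $x_N$ is the ghost point, and the boundary lies at $x_V=x_N-\vartheta h$, with $\vartheta\in[0,1]$. The boundary condition prescribes either the value ($k=0$, Dirichlet) or the derivative ($k=1$, Neumann) at $x_V$ of the parabola through the last three grid values. It reads
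\[
h^{-k}\,(c_0u_N+c_{-1}u_{N-1}+c_{-2}u_{N-2})=g,
\]
where
\begin{align}
(c_0,c_{-1},c_{-2})&=\Bigl(\tfrac12(1-\vartheta)(2-\vartheta),\ \ \vartheta(2-\vartheta),\ \ -\tfrac12\vartheta(1-\vartheta)\Bigr) &&\text{(Dirichlet)},\label{eq:cD}\\
(c_0,c_{-1},c_{-2})&=\Bigl(\tfrac32-\vartheta,\ \ -2(1-\vartheta),\ \ \tfrac12-\vartheta\Bigr) &&\text{(Neumann)}.\label{eq:cN}
\end{align}
The ghost value is relaxed by
\begin{equation}\label{eq:relax}
u_N\ \longleftarrow\ u_N+\Delta\tau\,\bigl(g-h^{-k}(c_0u_N+c_{-1}u_{N-1}+c_{-2}u_{N-2})\bigr).
\end{equation}
If $g=0$ and $u_i=z^{N-i}$, this step multiplies $u_N$ by $1-h^{-k}\Delta\tau\,S(z)$, with
\[
S(z)=c_0+c_{-1}z+c_{-2}z^2 .
\]

\begin{lemma}\label{lem:S}
For $\vartheta\in[0,1]$ and coefficients \eqref{eq:cD} or \eqref{eq:cN}, the polynomial $S$ is positive and monotone on $(0,1)$.
\end{lemma}

\noindent{\it Proof.}
Comparing coefficients of $z$, we have
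\begin{align}
S(z)&=c_0+\vartheta z+\tfrac12\vartheta(1-\vartheta)\bigl(1-(1-z)^2\bigr) &&\text{(Dirichlet)},\label{eq:idD}\\
S(z)&=\tfrac12(1-z^2)+(1-\vartheta)(1-z)^2 &&\text{(Neumann)}.\label{eq:idN}
\end{align}
On $(0,1)$, every term in \eqref{eq:idD} is nonnegative and nondecreasing, and $c_0$ and $\vartheta$ do not both vanish. Both terms in \eqref{eq:idN} are nonnegative and nonincreasing, and the first is positive. $\square$

\section{Multi-dimensional case}\label{sec:dD}

\subsection{Half-space domains: Boundary Local Fourier Analysis (BLFA)}\label{sec:blfa}

We recall the model of~\cite{CMS23}. Let $d\ge2$ and consider the half-space $x\le x_V$ in $\mathbb{R}^d$, with a uniform grid of step $h$. Grid values are written $u_{i,j}$, where $i\le N$ is the normal index and $j\in\mathbb{Z}^{d-1}$ is the tangential one. One relaxation solves the internal equations ($i<N$) of the $(2d+1)$-point Laplacian exactly, with the ghost values held fixed. It then applies \eqref{eq:relax} on each normal grid line. The error obeys the same scheme with zero data.

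Consider a mode $u_{i,j}=v_i\,e^{\iu\alpha\cdot j}$ with $\iu^2=-1$, $v_N=1$ and $\alpha\in[0,\pi]^{d-1}\setminus\{0\}$. The internal equations become $v_{i+1}+v_{i-1}=2v_i\cosh p(\alpha)$, where $p(\alpha)>0$ is defined by
\begin{equation}\label{eq:p}
\cosh p(\alpha)=1+\sum_{l=1}^{d-1}(1-\cos\alpha_l).
\end{equation}
The characteristic roots are $e^{\pm p(\alpha)}$, so the solution that decays as $i\to-\infty$ is $v_i=z^{N-i}$ with $z=e^{-p(\alpha)}\in(0,1)$. By \S\ref{sec:1D}, the ghost values are multiplied by
\begin{equation}\label{eq:G}
G(\alpha,\vartheta,\Delta\tau)=1-h^{-k}\Delta\tau\,G_0(\alpha,\vartheta),
\qquad G_0(\alpha,\vartheta)=S\bigl(e^{-p(\alpha)}\bigr).
\end{equation}
The high frequencies and the boundary smoothing factor are
\[
\HIGH=\Bigl\{\alpha\in[0,\pi]^{d-1}\colon \max_l\alpha_l\ge\pi/2\Bigr\},
\qquad
\mu(\Delta\tau)=\sup_{\alpha\in\HIGH}|G(\alpha,\vartheta,\Delta\tau)|.
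\]
Since $G$ is continuous in $\alpha$, omitting boundary points of $\HIGH$, as is done in~\cite{CMS23}, does not change $\mu$.

\subsection{Dirichlet and Neumann boundary conditions: the optimal parameter}

Let $A=(\pi/2,0,\ldots,0)$ and $C=(\pi,\ldots,\pi)$. Both points belong to $\HIGH$.

\begin{proposition}\label{prop:main}
Let $d\ge2$ and $\vartheta\in[0,1]$, and let $G$ be given by \eqref{eq:G}, with $k=0$ and coefficients \eqref{eq:cD}, or with $k=1$ and coefficients \eqref{eq:cN}. Then $\mu$ has exactly one minimizer over $\Delta\tau>0$, namely
\begin{equation}\label{eq:opt}
\dtopt(\vartheta)=\frac{2h^k}{G_0(A,\vartheta)+G_0(C,\vartheta)},
\end{equation}
and
\[
\mu(\dtopt)=\frac{|G_0(A,\vartheta)-G_0(C,\vartheta)|}{G_0(A,\vartheta)+G_0(C,\vartheta)}<1.
\]
\end{proposition}

\noindent{\it Proof.}
Each summand in \eqref{eq:p} lies in $[0,2]$, and for $\alpha\in\HIGH$ at least one of them is $\ge1$. Hence
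\[
\cosh p(A)=2\ \le\ \cosh p(\alpha)\ \le\ 2d-1=\cosh p(C),
\]
so $e^{-p(\alpha)}$ lies between $e^{-p(C)}$ and $e^{-p(A)}$. Let $m$ and $M$ be the smaller and the larger of $G_0(A,\vartheta)$ and $G_0(C,\vartheta)$. Lemma~\ref{lem:S} gives
\begin{equation}\label{eq:range}
0<m\le G_0(\alpha,\vartheta)\le M\qquad\text{for all }\alpha\in\HIGH,
\end{equation}
and both $m$ and $M$ are attained. With $t=h^{-k}\Delta\tau>0$, it follows from $|y|=\max\{y,-y\}$ that
\[
\mu(\Delta\tau)=\max\{1-tm,\ tM-1\}.
\]
The first entry strictly decreases with $t$ and the second strictly increases. The maximum is therefore smallest exactly where they agree, that is at $t=2/(m+M)$, and its value there is $(M-m)/(M+m)$. $\square$

\begin{remark}\label{rem:recover}
Proposition~\ref{prop:main} contains all the optimality statements of~\cite{CMS23}. For $d=2$ we have $A=\pi/2$ and $C=\pi$, and \eqref{eq:opt} is the formula of their Propositions~1 and~2. For $d=3$ (their Propositions~3 and~4) and for general $d$ (their Remark~6), the formula is written as $2h^k/(G_0^{\min}+G_0^{\max})$, with the extrema of $|G_0|$ taken over the $d$ points
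\[
(\pi/2,0,\ldots,0),\quad(\pi/2,\pi/2,0,\ldots,0),\quad\ldots,\quad(\pi/2,\ldots,\pi/2),\quad(\pi,\ldots,\pi).
\]
These points lie in $\HIGH$ and include $A$ and $C$. By \eqref{eq:range}, $G_0^{\min}=m$ and $G_0^{\max}=M$, so the two formulas agree. In particular, the $d-2$ intermediate points never need to be evaluated. Explicitly,
\[
\dtopt(\vartheta)=\frac{2h^k}{S\bigl(2-\sqrt3\bigr)+S\bigl(2d-1-2\sqrt{d(d-1)}\bigr)}.
\]
\end{remark}

\begin{remark}\label{rem:stencil}
The proof of Proposition~\ref{prop:main} uses the stencil only through Lemma~\ref{lem:S}. For Dirichlet conditions, the lemma remains true for interpolation on the last $s$ nodes, for any $s\ge2$. Indeed, the $n$-th backward difference of $z^{N-i}$ at $i=N$ is $(1-z)^n$, so Newton's interpolation formula gives
\[
S(z)=1-\sum_{n=1}^{s-1}b_n(1-z)^n,\qquad b_n=\frac{\vartheta}{n!}\prod_{r=1}^{n-1}(r-\vartheta)\ge0 .
\]
The value $S(0)$ is the Lagrange weight of the ghost point, $c_0=\prod_{r=1}^{s-1}(1-\vartheta/r)\ge0$. Thus
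\[
S(z)=c_0+\sum_{n=1}^{s-1}b_n\bigl(1-(1-z)^n\bigr),
\]
which is \eqref{eq:idD} when $s=3$. Since $b_1=\vartheta$ and $c_0$ do not both vanish, $S$ is positive and nondecreasing on $(0,1)$, and \eqref{eq:opt} holds for these stencils too. For Neumann conditions we claim no extension to $s>3$.
\end{remark}

\subsection{Non-rectangular domains}

On a curved boundary, the method of~\cite{CMS23} evaluates a flat-boundary formula at each ghost point, with $\vartheta h$ taken to be the local distance to the boundary. That step is presented there as a heuristic and is supported by numerical tests. We do not prove it here. Likewise, Proposition~\ref{prop:main} concerns the boundary smoothing factor of \S\ref{sec:blfa}, and not the convergence factor of a complete MG cycle.

\section{Conclusions}\label{sec:concl}

In the half-space model of the BLFA, the optimal relaxation parameter follows from one property of the boundary stencil: its response to a geometrically decaying sequence is positive and monotone in the decay factor. For the three-point Dirichlet and Neumann stencils this property can be read off from \eqref{eq:idD} and \eqref{eq:idN}. The dimension affects only the fastest decay rate, so one proof serves for all $d\ge2$.

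The same argument applies to any stencil along the normal grid line for which this property holds, such as the Dirichlet stencils of Remark~\ref{rem:stencil}. Curved boundaries, where the stencil couples several grid lines, would require a different analysis.

\end{document}
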